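# The Price of One Gradient per Iteration in Mini-Batch Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses allow adaptive online learners to use a single gradient per iteration without weakening their worst-case guarantees, and mini-batch learning is a main motivation for them. We ask how much of the statistical benefit of a batch such learners retain. We study least squares over the $d$-dimensional unit ball, with batches of $n\ge d$ examples, well-specified standard Gaussian label noise, and changing features whose second-moment matrix is at most the identity. Performance is the expected regret on intervals of length at least $d$ on which the regression parameter is constant.

Over $T$ rounds, a learner that sees each batch attains $O(\log T)$. With $K$ gradients of the batch loss per iteration and adaptively chosen features, we prove that the minimax regret is $1+d/\sqrt{nK}$, up to a factor $O(\log T)$. If the features are fixed in advance, it is still $\Omega(d/(n^2K)^{1/3})$. In both cases, $O(\log T)$ regret at $n=d$ requires $d/\mathrm{polylog}(T)$ gradients per iteration. The upper bound uses a Huber-type surrogate and concerns gradient queries rather than running time.

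## 1 Introduction

In online convex optimization, a learner chooses $x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ in each of $T$ rounds and then pays a convex loss $f_t(x_t)$. Its regret on an interval $I\subseteq[T]$ is

$$
\mathrm R_I=\sum_{t\in I}f_t(x_t)-\min_{x\in\mathcal D}\sum_{t\in I}f_t(x).
$$

An adaptive learner keeps this quantity small without knowing where the interval starts [Hazan and Seshadhri, 2007; Daniely *et al.*, 2015].

Wang, Zhao and Zhang [2018] showed that adaptivity needs only the gradient $\nabla f_t(x_t)$ in each round. For exp-concave losses they obtain regret $O(d\log^2T)$ on every interval. One of their two motivating applications is mini-batch learning, where a gradient is an average over $n$ examples.

Their theory and their mini-batch experiment use different information. The surrogate they analyze, their equation (8), contains the outer product of the averaged gradient. The surrogate in the experiment, their equation (25), contains the average of the per-example outer products, which the averaged gradient does not determine. Worst-case analysis cannot see the difference, because a batch may repeat one example $n$ times. When the labels carry independent noise, however, larger batches should reduce regret. How far can the guarantee be improved using only averaged gradients?

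**Contribution.** We answer this question for well-specified least squares with Gaussian noise and bounded feature second moments (Assumptions 1 and 2). The table gives our bounds, up to absolute constants, for $n\ge d$ and intervals of length at least $d$ with a constant regression parameter.

| Feedback per round | Features | Lower bound | Upper bound |
|---|---|---|---|
| Whole batch | adaptive | $1$ | $\log T$ |
| $K$ gradients | adaptive | $1+d/\sqrt{nK}$ | $(1+d/\sqrt{nK})\log T$ |
| $K$ gradients | fixed in advance | $1+d/(n^2K)^{1/3}$ | $(1+d/\sqrt{nK})\log T$ |

The first row is the familiar full-information rate and serves as a baseline. The other rows have three consequences.

- With one gradient, the usual factor $d$ in the regret can be reduced to $1+d/\sqrt n$. Against adaptive features it can be reduced no further.
- A batch of size $d$ gives $O(\log T)$ regret if the learner sees it. With one gradient and adaptive features, the required size is $d^2$, up to logarithmic factors.
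- Returning to the $O(\log T)$ gradients of earlier methods does not remove the gap. At $n=d$, nearly $d$ gradients per round are necessary, even for features fixed in advance. That is about as many as it takes to recover the whole Hessian.

The lower bounds apply to randomized learners with unlimited memory and computation.

## 2 Related Work

Hazan and Seshadhri [2007] obtain adaptive regret by aggregating learners started at different times. Daniely *et al.* [2015] and Jun *et al.* [2017] sharpen the guarantees for general convex losses. Wang *et al.* [2018] make all learners share one gradient, using the surrogate idea of MetaGrad [van Erven and Koolen, 2016]. One-gradient feedback remains a design goal for dynamic regret [Zhao *et al.*, 2024; Li *et al.*, 2026]. The exp-concave interval guarantees in this line are of order at least $d\log T$, whatever the batch size.

For smooth losses, mini-batch gradient descent does benefit from averaging [Dekel *et al.*, 2012]. In our model its regret against the true parameter is $O(1+\sqrt{d\tau/n})$ on intervals of length $\tau$. To our knowledge, the smaller of this bound and $O(d\log T)$ was the best one-gradient guarantee for changing features.

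Faster rates are known under other conditions. With access to the examples, ridge-type methods handle changing features [Vovk, 2001; Abbasi-Yadkori *et al.*, 2011]. With a fixed feature distribution, averaged stochastic gradient descent attains the statistical rate from gradients alone [Bach and Moulines, 2013; Jain *et al.*, 2018]. Our lower bounds show that gradient feedback and changing features cannot both be accommodated at that rate.

Our proofs use rotational invariance and information bounds on the overlap with a hidden vector. Both tools appear in query lower bounds for eigenvector computation and offline regression [Simchowitz *et al.*, 2018; Braverman *et al.*, 2020]. Hiding a vector nearly orthogonal to the data also underlies the streaming lower bounds of Dagan *et al.* [2019]. Those works bound the queries or memory needed to solve one problem. Here each batch can be queried only while it is current, and the label noise determines the rate.

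## 3 Main Results

This section presents the lower bounds and then the algorithm. All proofs are in the supplementary material below.

Throughout, $\mathcal D$ is the Euclidean unit ball, $T\ge2$ and $K\ge1$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\|w\|_H^2=w^\top Hw$. The symbols $O$ and $\Omega$ hide only absolute constants.

In round $t$, the learner chooses $x_t\in\mathcal D$ while the adversary chooses a feature matrix $Z_t\in\mathbb R^{n\times d}$. Labels $y_t\in\mathbb R^n$ are then drawn, and the loss is

$$
f_t(x)=\frac1{2n}\|Z_tx-y_t\|^2 .
$$

After playing, the learner may query $\nabla f_t$ at $K$ successively chosen points. An *adaptive* adversary may base $Z_t$ on all earlier rounds, including their queries. An *oblivious* adversary fixes all feature matrices in advance.

**Assumption 1.** *The matrix $H_t=Z_t^\top Z_t/n$ satisfies $H_t\preceq I_d$.*

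**Assumption 2.** *There is a fixed unknown sequence $u_1,\dots,u_T\in\mathcal D$ such that $y_t=Z_tu_t+\zeta_t$, where $\zeta_t\sim N(0,I_n)$ is independent of everything chosen before it.*

With probability at least $1-e^{-n/2}$ we have $\|\zeta_t\|\le2\sqrt n$. On that event, $\nabla f_t\nabla f_t^\top\preceq16H_t$ throughout $\mathcal D$. The loss is then $4$-Lipschitz and $\frac1{16}$-exp-concave, so it meets the assumptions of Wang *et al.* [2018] with absolute constants.

**Definition 1.** *An interval is stable if $u_t$ is constant on it. We denote by $\overline{\mathrm{SAR}}(\tau)$ the largest value of $\mathbb E\,\mathrm R_I$ over stable intervals $I$ of length $\tau$.*

This is at most the expectation of the usual strongly adaptive regret, so our lower bounds apply to that measure too. They also allow a stronger oracle than the gradient.

**Definition 2.** *In a pass, the learner chooses $q\in\mathbb R^d$ and receives $Z_tq$, then chooses $v\in\mathbb R^n$ and receives $Z_t^\top v$. A $K$-pass learner sees $y_t$ and makes at most $K$ passes after playing $x_t$.*

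One pass yields the value and gradient, at any point, of the batch loss or of any reweighted sub-batch loss.

Finally, regret is governed by the prediction errors $\Delta_t=\|x_t-u_t\|_{H_t}^2$.

**Lemma 1.** *Under Assumptions 1 and 2, every stable interval $I$ satisfies*

$$
0\le \mathbb E\,\mathrm R_I-\frac12\,\mathbb E\sum_{t\in I}\Delta_t\le 2+\frac{2d}{n}\log(2T).
$$

### 3.1 Adaptive Features

**Theorem 1.** *Let $n\ge d$ and $1\le\tau\le T$. For every randomized $K$-pass learner, there are a constant parameter $u_t\equiv u$ and an adaptive adversary, satisfying Assumptions 1 and 2, such that*

$$
\mathbb E\,\mathrm R_{[1,\tau]}=\Omega\left(1+\sqrt{\frac dn\min\Big\{\tau,\frac dK\Big\}}\right).
$$

In the construction, each batch spans about $d/4$ directions that the learner has never touched. They contain only a small part $\delta$ of the squared norm of $u$. A learner that saw the batch would learn that $u$ is nearly orthogonal to all of them. A $K$-pass learner exposes at most $2K$ directions, which carry squared norm $O((n\delta^2+K)/d)$. It therefore pays $\Omega(\delta)$ for about $d/(n\delta^2+K)$ rounds.

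The theorem also holds for well-specified logistic regression, the loss in the mini-batch experiment of Wang *et al.* [2018]. The necessary changes are given after its proof.

### 3.2 Oblivious Features

A polynomial gap remains when the adversary cannot react to the learner.

**Theorem 2.** *Let $n\ge d$ and $1\le\tau\le T$. For every randomized $K$-pass learner, there are a constant parameter $u_t\equiv u$ and deterministic matrices $Z_1,\dots,Z_T$, satisfying Assumptions 1 and 2, such that*

$$
\mathbb E\,\mathrm R_{[1,\tau]}=\Omega\left(1+\min\Big\{\sqrt{\frac{d\tau}{n}},\ \frac{d}{(n^2K)^{1/3}}\Big\}\right).
$$

Here half of the directions are always active and contribute only noise. Each phase also activates a small new block that carries signal. The learner cannot tell the new directions from the old ones, so it must solve an $\Omega(d)$-dimensional estimation problem again in every phase.

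### 3.3 A Matching Algorithm

The quadratic surrogate of Wang *et al.* [2018] must lie below the loss, which limits its curvature. We use much more curvature near the played point and only linear growth far from it. Let $\Psi$ be the Huber [1964] function

$$
\Psi(z)=\begin{cases}2z^2,&|z|\le1/16,\\ |z|/4-1/128,&|z|>1/16.\end{cases}
$$

Set $M=\max\{K-2,0\}$, $\bar M=\max\{M,1\}$, and

$$
\eta=\min\Big\{\frac{\sqrt{n\bar M}}{20},\frac n{24}\Big\},\qquad
\theta=\frac{4\eta^2}{n\bar M}\le\frac1{100},\qquad
\beta=\min\Big\{\eta,\frac14\Big\}.
$$

With $g_t=\nabla f_t(x_t)$ and vectors $a_1,\dots,a_M$ from Algorithm 2, the surrogate is the convex function

$$
L_t(x)=\langle g_t,x-x_t\rangle+\frac1\eta\Psi\big(\eta\langle g_t,x-x_t\rangle\big)+\frac\theta\eta\sum_{i=1}^M\langle a_i,x-x_t\rangle^2. \tag{1}
$$

For $K=1$ the last term is absent, and only the gradient at the played point is used.

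Expert $j$ starts in round $j$ and runs continuous exponential weights [Hazan *et al.*, 2007]. Its density on $\mathcal D$ in round $t\ge j$ is

$$
p_{t,j}(x)\propto\exp\Big(-2\eta\|x\|^2-\eta\sum_{s=j}^{t-1}L_s(x)\Big). \tag{2}
$$

The experts are combined as in Hazan and Seshadhri [2007], at the smaller learning rate $\beta$.

**Algorithm 1** (the meta algorithm). Set $\pi_{1,1}=1$. In round $t$:

1. For each $j\le t$, let $\mu_{t,j}$ be the mean of $p_{t,j}$.
2. Play $x_t=\sum_{j\le t}\pi_{t,j}\mu_{t,j}$ and query $g_t=\nabla f_t(x_t)$.
3. If $M\ge1$, run Algorithm 2. Form $L_t$ by (1).
4. Compute $Y_{t,j}=\mathbb E_{x\sim p_{t,j}}e^{-\eta L_t(x)}$ and $N_t=\sum_{j\le t}\pi_{t,j}Y_{t,j}^{\beta/\eta}$.
5. Set $\pi_{t+1,j}=\frac{t}{t+1}\,\pi_{t,j}Y_{t,j}^{\beta/\eta}/N_t$ for $j\le t$, and $\pi_{t+1,t+1}=\frac1{t+1}$.

**Algorithm 2** (the curvature sketch, a Langevin recursion). Query $\nabla f_t(0)$ and set $r_0=a_0=0$. For $i=1,\dots,M$:

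1. Draw a fresh $\gamma_i\sim N(0,I_d)$ and set $r_i=r_{i-1}-a_{i-1}+\gamma_i$.
2. Set $a_i=\|r_i\|\big(\nabla f_t(r_i/\|r_i\|)-\nabla f_t(0)\big)$, which equals $H_tr_i$.

Each round uses at most $K$ gradients, all at points of $\mathcal D$.

Let $\mathbb E_t$ denote expectation given the past and $Z_t$, and write $\bar g_t=\mathbb E_tg_t=H_t(x_t-u_t)$. The next lemma says that the added curvature cancels the gradient noise and costs little at the true parameter.

**Lemma 2.** *Under Assumptions 1 and 2, for every $x\in\mathcal D$,*

$$
\mathbb E_t\,e^{-\eta L_t(x)}\le e^{\eta\langle\bar g_t,\,x_t-x\rangle},\qquad
\mathbb E_tL_t(x)\le6,\qquad
\mathbb E_tL_t(u_t)\le-\Delta_t/2.
$$

**Theorem 3.** *Under Assumptions 1 and 2, for all $n,d,K\ge1$ and every adaptive adversary, Algorithm 1 satisfies, for every $\tau$,*

$$
\overline{\mathrm{SAR}}(\tau)=O\left(\Big(1+\frac dn+\frac d{\sqrt{nK}}\Big)\log T\right).
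$$

A learner that sees the batch can simulate $K=n$ queries and obtain $O((1+d/n)\log T)$. Per-example gradients at $x_t$ are also enough when the feature norms are known, as they are in our hard instances. Each such gradient is almost surely a nonzero multiple of its feature vector, so together they determine $H_t$.

**Corollary 1.** *Let $n\ge d$ and $1\le\tau\le T$, and put $\Lambda=1+\sqrt{(d/n)\min\{\tau,d/K\}}$. Under Assumptions 1 and 2, with $K$ gradients per round and adaptive features, the minimax value of $\overline{\mathrm{SAR}}(\tau)$ is $\Omega(\Lambda)$ and $O(\Lambda\log T)$.*

Algorithm 1 attains this bound for all $\tau\ge d/K$ at once. For a shorter length $\tau$, gradient descent tuned to that length attains it.

## 4 Conclusion

One gradient per iteration preserves worst-case adaptive regret, but it can lose much of the benefit of a mini-batch. In our least-squares model, with $n\ge d$ and adaptive features, we determined this loss for every gradient budget up to one logarithmic factor. The exact rate remains open for oblivious features on long intervals, and for $n<d$. Our algorithm integrates log-concave densities, so matching its regret at the cost of a Newton update is a further question.

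## Supplementary Material

### A Proof of Lemma 1

We use the shrinking argument of Blum and Kalai [1999]. Let $\Phi$ be convex on $\mathcal D$, let $X$ be uniform on $\mathcal D$, and take $v\in\mathcal D$ and $0<\epsilon<1$. Then

$$
\log\mathbb E_Xe^{-\Phi(X)}\ge-d\log(1/\epsilon)-(1-\epsilon)\Phi(v)-\epsilon\,\mathbb E_X\Phi(X). \tag{3}
$$

To see this, restrict the integral to $(1-\epsilon)v+\epsilon\mathcal D$, whose relative volume is $\epsilon^d$, and apply convexity and Jensen's inequality.

Let $u$ be the parameter on $I$, and set

$$
\Phi(x)=n\sum_{t\in I}\big(f_t(x)-f_t(u)\big)=\sum_{t\in I}\Big(\tfrac12\|Z_t(x-u)\|^2-\langle\zeta_t,Z_t(x-u)\rangle\Big).
$$

Since $\mathbb E[f_t(x_t)-f_t(u)]=\frac12\mathbb E\Delta_t$, the quantity in the lemma equals $-\mathbb E\min\Phi/n$. It is nonnegative because $\Phi(u)=0$.

For fixed $x$, successive conditioning gives $\mathbb Ee^{-\Phi(x)}=1$ and $\mathbb E\Phi(x)\le2nT$. By Jensen's inequality, the left side of (3) has nonpositive expectation. Taking $v$ to minimize $\Phi$ and $\epsilon=1/(2T)$ gives $-\mathbb E\min\Phi\le2n+2d\log(2T)$. ∎

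### B Proofs of the Lower Bounds

By Lemma 1, it suffices to bound $\frac12\mathbb E\sum_t\Delta_t$ from below. We use random instances, and averaging then yields a fixed one. Unused rounds have $Z_t=0$.

The bound $\Omega(1)$ is immediate. Take $u=\pm e_1$ with a random sign, and let every row of $Z_1$ be $e_1^\top$. Then $\mathbb E\Delta_1\ge1$.

#### B.1 Two tools

The first tool is the standard conditioning property of Haar matrices; see Rangan *et al.* [2019].

**Lemma 3.** *Let $U$ be a uniformly random orthogonal matrix. A procedure whose randomness is independent of $U$ adaptively requests finitely many products $Uv$ or $U^\top q$. Let $S$ be the span of the resulting vectors $Uv$ and $q$, and let $\mathcal F$ be generated by the procedure's randomness and the answers.*

*Given $\mathcal F$, the map $U$ is known on $\tilde S=U^\top S$ and is a uniformly random isometry from $\tilde S^\perp$ to $S^\perp$.*

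*Moreover, let the subspace $\tilde E\subseteq\tilde S^\perp$ and the vector $\tilde u$ be $\mathcal F$-measurable. Given $\mathcal F$ and $E=U\tilde E$, the components of $U\tilde u$ in $E$ and in $S^\perp\cap E^\perp$ have known lengths and independent uniform directions.*

*Proof.* The matrices consistent with the answers form a coset of the group of orthogonal maps fixing $S$ pointwise. The next answer selects a coset of a subgroup. Haar measure conditioned on such a coset is uniform on it, so the first claim follows by induction. After we also condition on $E$, the law of $U$ remains invariant under separate orthogonal maps of $E$ and of $S^\perp\cap E^\perp$. This gives the second claim. ∎

**Lemma 4.** *Let $b$ be a uniform unit vector in an $m$-dimensional subspace of $\mathbb R^d$. Let an observation $Y$ have mutual information at most $\iota$ with $b$. If $Y$ determines a subspace $V\subseteq\mathbb R^d$ of dimension at most $k$, then*

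$$
\mathbb E\|P_Vb\|^2\le(4\iota+2k)/m .
$$

*Proof.* First fix $V$. Write a standard Gaussian vector in the $m$-dimensional subspace as $\gamma=\|\gamma\|b$. Jensen's inequality over $\|\gamma\|^2$ gives

$$
\mathbb Ee^{m\|P_Vb\|^2/4}\le\mathbb Ee^{\|P_V\gamma\|^2/4}\le2^{k/2}.
$$

Now apply the Donsker–Varadhan inequality to the joint law of $(b,Y)$ and the product of its marginals. It yields $\frac m4\mathbb E\|P_Vb\|^2\le\iota+\frac k2\log2$. ∎

If $Y=Ab+\zeta$ with $A$ fixed and $\zeta$ standard Gaussian, we may take $\iota=\frac12\mathbb E\|Ab\|^2$. This is the mean divergence of the law of $Y$ given $b$ from pure noise.

**Common construction.** Let $B$ be a subspace of dimension $m\le d\le n$. A *random design on $B$* is built from a uniformly random orthonormal basis of $B$. Its rows are the basis vectors multiplied by $\sqrt m$, each repeated $\lfloor n/m\rfloor$ times, followed by zero rows. At least half the rows are nonzero, and

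$$
\tfrac12P_B\preceq H\preceq P_B. \tag{4}
$$

Both proofs draw a uniformly random orthogonal $U$ and set $u=U\tilde u$ and $Z_t=\tilde Z_tU^\top$. Here $\tilde Z_t$ is a random design on a subspace $\tilde B$. Then $Z_t$ is a random design on $U\tilde B$. Thus, given $U\tilde B$, a freshly drawn $Z_t$ carries no further information about $U$.

The labels equal $\tilde Z_t\tilde u+\zeta_t$, and a pass requires just the two products $U^\top q$ and $U\tilde Z_t^\top v$. The whole game can therefore be simulated by a procedure as in Lemma 3.

Let $S_t$ be that procedure's subspace after round $t$, so that $\dim S_t\le2Kt$. Let $\mathcal F_t$ contain $\tilde u$, the learner's random seed, and everything the procedure has drawn or received through round $t$. The action $x_{t+1}$ is $\mathcal F_t$-measurable.

#### B.2 Proof of Theorem 1

If $d<160K$, the claimed bound is a constant, which we have already proved. Otherwise set

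$$
m=\lfloor d/4\rfloor\ge d/8,\qquad
\tau_0=\min\Big\{\tau,\Big\lfloor\frac d{160K}\Big\rfloor\Big\},\qquad
\delta=\frac1{16}\sqrt{\frac d{n\tau_0}}\le\frac1{16}.
$$

Let $\tilde u$ be a fixed unit vector, and put $\rho_t=\|P_{S_t^\perp}u\|$. This is $\mathcal F_t$-measurable, and $\rho_0=1$.

Call a round $t\le\tau_0$ *active* if $\rho_{t-1}^2\ge\delta$. In an active round, the adversary chooses, by a fixed rule, an $m$-dimensional subspace

$$
\tilde B\subseteq(U^\top S_{t-1})^\perp\quad\text{with}\quad\|P_{\tilde B}\tilde u\|^2=\delta,
$$

and draws a fresh random design on it. Such a subspace exists because $\rho_{t-1}^2\ge\delta$ and $\dim S_{t-1}^\perp>m$. In other rounds $Z_t=0$.

Fix an active round, and condition on $\mathcal F_{t-1}$, $B=U\tilde B$ and $Z_t$. By Lemma 3,

$$
u=P_{S_{t-1}}u+\sqrt\delta\,b+\sqrt{\rho_{t-1}^2-\delta}\;b',
$$

where $b$ and $b'$ are independent uniform unit vectors in $B$ and in $S_{t-1}^\perp\cap B^\perp$. The latter space has dimension at least $d/2$.

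**Error in the round.** The action $x_t$ is fixed by the conditioning, and $b$ has mean zero. By (4), the conditional expectation of $\Delta_t$ is at least

$$
\tfrac12\,\mathbb E\|P_Bx_t-\sqrt\delta\,b\|^2\ge\delta/2. \tag{5}
$$

**Progress in the round.** The labels are $y_t=\sqrt\delta\,Z_tb+\zeta_t$. They have mutual information at most $n\delta/2$ with $b$ and are independent of $b'$.

Under our conditioning, $y_t$ determines all queries and answers of the round. It therefore determines $V=S_t\cap S_{t-1}^\perp$, which has dimension at most $2K$. We have

$$
\rho_{t-1}^2-\rho_t^2=\|P_Vu\|^2\le2\delta\|P_Vb\|^2+2\|P_Vb'\|^2.
$$

By Lemma 4, the conditional expectation of this decrease is at most

$$
2\delta\,\frac{2n\delta+4K}{m}+\frac{16K}{d}\le\frac{32n\delta^2+20K}{d}\le\frac1{4\tau_0}.
$$

**Summation.** The total decrease over active rounds has expectation at most $1/4$. If any of the first $\tau_0$ rounds is inactive, this total exceeds $1/2$. By Markov's inequality, all of them are active with probability at least $1/2$. Using (5),

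$$
\mathbb E\,\mathrm R_{[1,\tau]}\ge\frac{\tau_0\delta}{8}=\frac1{128}\sqrt{\frac{d\tau_0}{n}}.
$$

Since $\tau_0\ge\min\{\tau,d/K\}/320$, the theorem follows. ∎

**Logistic loss.** Suppose instead that the labels are independent signs, that a row $z$ has label $+1$ with probability $\phi(\langle z,u\rangle)$ where $\phi(a)=1/(1+e^{-a})$, and that $f_t$ is the average logistic loss. The label model enters the proof in two places.

First, a label with margin $a$ has divergence at most $a^2/8$ from a fair sign. The information bound therefore still holds.

Second, in an active round, the margin $a=\langle z,u\rangle$ of a nonzero row is conditionally symmetric, with $\mathbb Ea^2=\delta$ and $\mathbb Ea^4\le3\delta^2$. By Pinsker's inequality and $\tanh^2s\ge s^2-s^4$, any fixed prediction has expected excess loss at least

$$
2\,\mathbb E\big(\phi(a)-\tfrac12\big)^2=\tfrac12\,\mathbb E\tanh^2(a/2)\ge\delta/16.
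$$

This replaces (5). Expected excess loss over $u$ is nonnegative in every round, and the instance $u=\pm e_1$ again gives $\Omega(1)$.

#### B.3 Proof of Theorem 2

Set

$$
\ell=\left\lfloor\min\Big\{\frac16\sqrt{\frac{d\tau}n},\ \frac d{26(n^2K)^{1/3}}\Big\}\right\rfloor.
$$

If $\ell=0$, the constant lower bound suffices. Otherwise let $J=\lceil32n\ell/d\rceil$, so that $32\le J\le33n\ell/d$. Substitution gives

$$
J\ell\le\tau,\qquad16KJ^2\ell\le d.
$$

With $r=\lfloor d/(2J)\rfloor\ge d/(4J)$, it follows that $\dim S_t\le2KJ\ell\le r/2$ for $t\le J\ell$.

Fix orthogonal subspaces $B_0,B_1,\dots,B_J$, where $B_0$ has dimension $\lfloor d/2\rfloor$ and the others have dimension $r$. Let $\tilde u=\sum_{j=1}^J\tilde u_j$, where the $\tilde u_j\in B_j$ are independent and uniform on spheres of radius $J^{-1/2}$.

There are $J$ phases of $\ell$ rounds. In phase $j$, the matrix $\tilde Z_t$ is one fresh random design on $B_0+B_j$, reused in every round. None of these choices depends on the learner.

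**The unexposed signal.** Fix a phase $j$, and let $\tilde S=U^\top S_{(j-1)\ell}$. Define

$$
A=P_{B_0}\tilde S+P_{B_j}\tilde S,\qquad \tilde E=(B_0+B_j)\cap A^\perp.
$$

The space $\tilde E$ is orthogonal to both $A$ and $\tilde S$. Its dimension is at least $\lfloor d/2\rfloor-r/2\ge d/4$. Put $E=U\tilde E$ and $u'=P_Eu$.

Earlier labels do not involve $\tilde u_j$, so $\tilde u_j$ is independent of $\tilde S$. Also, $P_{\tilde E}\tilde u$ is the component of $\tilde u_j$ orthogonal to $P_{B_j}\tilde S$, a subspace of dimension at most $r/2$. Hence

$$
\|u'\|^2\le\frac1J,\qquad \mathbb E\|u'\|^2\ge\frac1{2J}. \tag{6}
$$

**Error in the phase.** For the analysis of this phase only, let the simulating procedure also request $U$ on a basis of $A$. Condition on its information at that point, on $E$, and on the feature matrix of phase $j$.

The row space of this matrix is $UA+E$, which is already known, so the matrix adds no information about $U$. By Lemma 3, the component of $u$ in $UA$ is known, while $u'$ has known length and a uniform direction in $E$.

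Together, the $\ell$ label vectors of the phase have mutual information at most $\ell n/(2J)\le d/64$ with that direction. Under the conditioning, they determine every action of the phase.

Apply Lemma 4 with $V=\mathrm{span}(P_Ex_t)$. The conditional expectation of $\|P_Vu'\|^2$ is at most

$$
\frac{d/16+2}{d/4}\,\|u'\|^2\le\frac12\|u'\|^2,
$$

where we used $d\ge32$. By (4),

$$
\Delta_t\ge\tfrac12\|P_Ex_t-u'\|^2\ge\tfrac12\big(\|u'\|^2-\|P_Vu'\|^2\big).
$$

Together with (6), this gives $\mathbb E\Delta_t\ge1/(8J)$. Summing over the $J\ell$ rounds yields $\mathbb E\,\mathrm R_{[1,\tau]}\ge\ell/16$. ∎

### C Proofs of the Upper Bounds

#### C.1 Proof of Lemma 2

Write $H=H_t$ and $w=x_t-x$, so that $\|w\|\le2$. Define

$$
s=\eta\langle\bar g_t,w\rangle,\qquad v=\eta^2\|w\|_H^2/n,\qquad X=(\langle a_i,w\rangle)_{i\le M}.
$$

Conditionally, $\eta\langle g_t,w\rangle=s+\xi$, where $\xi\sim N(0,v)$ is independent of $X$. Thus

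$$
-\eta L_t(x)=s+\xi-\Psi(s+\xi)-\theta\|X\|^2. \tag{7}
$$

**The sketch.** Algorithm 2 gives $a_i=\sum_{l\le i}H(I-H)^{i-l}\gamma_l$. Let $h_k\in[0,1]$ be the eigenvalues of $H$, and let $w_k$ be the coordinates of $w$ in its eigenbasis. Then $X$ is centered Gaussian with covariance

$$
\Gamma=\sum_kw_k^2\,C(h_k)C(h_k)^\top,
$$

where $C(h)$ is the lower triangular $M\times M$ matrix with entries $h(1-h)^{i-l}$.

The row and column sums of $C(h)$ are at most one, so its operator norm is at most one. Moreover,

$$
\frac{Mh}2-\frac14\le\|C(h)\|_F^2=\frac h{2-h}\sum_{i=1}^M\big(1-(1-h)^{2i}\big)\le Mh,
$$

where the lower bound uses $h\sum_{i=1}^M(1-h)^{2i}\le1/2$. Consequently

$$
\Gamma\preceq4I,\qquad \frac M2\|w\|_H^2-1\le\operatorname{tr}\Gamma\le M\|w\|_H^2. \tag{8}
$$

We prove the first inequality of the lemma in two cases.

**Case 1: $M\|w\|_H^2\ge4$.** By (8), $\theta\operatorname{tr}\Gamma\ge\theta M\|w\|_H^2/4=v$. Since $2\theta\Gamma\preceq I$ and $\log(1+z)\ge z/2$ on $[0,1]$,

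$$
\mathbb E_te^{-\theta\|X\|^2}=\det(I+2\theta\Gamma)^{-1/2}\le e^{-\theta\operatorname{tr}\Gamma/2}\le e^{-v/2}.
$$

Drop $\Psi\ge0$ from (7) and use $\mathbb E_te^\xi=e^{v/2}$. This gives $\mathbb E_te^{-\eta L_t(x)}\le e^s$.

**Case 2: $M\|w\|_H^2<4$.** Now $\|w\|_H^2\le4/\bar M$, so $v\le\theta\le1/100$. Drop the sketch term from (7). Completing the square gives

$$
\mathbb E_te^{\xi-\Psi(s+\xi)}=e^{v/2}\,\mathbb E_te^{-\Psi(s+v+\xi)}\le e^{v/2}\,\mathbb E_te^{-\Psi(\xi)}.
$$

The inequality holds because the superlevel sets of $e^{-\Psi}$ are centered intervals, whose Gaussian measure cannot increase under translation.

The definition of $\Psi$ implies $2z^2-32z^4\le\Psi(z)\le2z^2$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain

$$
\mathbb E_te^{-\Psi(\xi)}\le1-2v+102v^2\le e^{-v/2}.
$$

Again $\mathbb E_te^{-\eta L_t(x)}\le e^s$.

**The means.** Since $\Psi$ is $\frac14$-Lipschitz, $\mathbb E_t\Psi(s+\xi)\le|s|/4+2v$. By (8), $\theta\,\mathbb E_t\|X\|^2\le4v$. Finally, $\eta\le n/24$ gives $6v\le\eta\|w\|_H^2/4$. Hence

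$$
\mathbb E_tL_t(x)\le-\langle\bar g_t,w\rangle+\tfrac14|\langle\bar g_t,w\rangle|+\tfrac14\|w\|_H^2.
$$

Both $|\langle\bar g_t,w\rangle|$ and $\|w\|_H^2$ are at most $4$, so the right side is at most $6$. At $x=u_t$, we have $\langle\bar g_t,w\rangle=\|w\|_H^2=\Delta_t$, and the right side equals $-\Delta_t/2$. ∎

#### C.2 Proof of Theorem 3

Fix a stable interval $I=[t_1,t_2]$ with parameter $u$, and let $D_I=\mathbb E\sum_{t\in I}\Delta_t$. We bound $\mathbb E\sum_{t\in I}\log Y_{t,t_1}$ from both sides.

**The meta algorithm.** The Brascamp–Lieb [1976] inequality says that a $\kappa$-strongly log-concave density on a convex set has covariance at most $I/\kappa$. The density (2), and each of its exponential tilts, is $4\eta$-strongly log-concave. Its log moment generating function therefore has Hessian at most $I/(4\eta)$, so

$$
\mathbb E_{x\sim p_{t,j}}e^{\langle b,\,\mu_{t,j}-x\rangle}\le e^{\|b\|^2/(8\eta)}\qquad\text{for all }b\in\mathbb R^d.
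$$

Assumption 1 gives $\|\bar g_t\|^2\le\Delta_t$. By Lemma 2,

$$
\mathbb E_tY_{t,j}\le\exp\big(\eta\langle\bar g_t,x_t-\mu_{t,j}\rangle+\eta\Delta_t/8\big).
$$

Under the weights $\pi_{t,j}$, the quantity $\langle\bar g_t,x_t-\mu_{t,j}\rangle$ has mean zero and lies in an interval of length $2\|\bar g_t\|$. Apply Jensen's inequality to the power $\beta/\eta\le1$, and then Hoeffding's lemma:

$$
\mathbb E_tN_t\le e^{\beta\Delta_t/8}\sum_j\pi_{t,j}e^{\beta\langle\bar g_t,x_t-\mu_{t,j}\rangle}\le e^{\beta\Delta_t/8+\beta^2\Delta_t/2}\le e^{\beta\Delta_t/4}.
$$

In particular, $\mathbb E_t\log N_t\le\beta\Delta_t/4$. The weight updates telescope to

$$
1\ge\pi_{t_2+1,t_1}=\frac1{t_2+1}\prod_{t\in I}\frac{Y_{t,t_1}^{\beta/\eta}}{N_t}.
$$

Taking logarithms and expectations,

$$
\mathbb E\sum_{t\in I}\log Y_{t,t_1}\le\frac\eta\beta\log(T+1)+\frac\eta4D_I. \tag{9}
$$

**The expert.** Let $\Phi=\eta\sum_{t\in I}L_t$. The product of the $Y_{t,t_1}$ is the integral of $e^{-\Phi}$ against the expert's initial density. That density is at least $e^{-2\eta}$ times the uniform one.

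Lemma 2 gives $\mathbb E\Phi(u)\le-\eta D_I/2$, and $\mathbb E\Phi(x)\le6\eta T$ for each fixed $x$. Applying (3) with $v=u$ and $\epsilon=1/(4T)$,

$$
\mathbb E\sum_{t\in I}\log Y_{t,t_1}\ge\frac{3\eta}8D_I-\frac{7\eta}2-d\log(4T). \tag{10}
$$

Combining (9) and (10),

$$
D_I\le28+\frac8\beta\log(T+1)+\frac{8d}\eta\log(4T).
$$

We have $1/\beta\le4+1/\eta$. Since $\bar M\ge K/3$, we also have $1/\eta=O(1/n+1/\sqrt{nK})$. Lemma 1 completes the proof. ∎

#### C.3 Proof of Corollary 1

Theorem 1 gives the lower bound, and Theorem 3 gives the upper bound for $\tau\ge d/K$.

For smaller $\tau$, run projected gradient descent with step size $\lambda=\min\{1,\sqrt{n/(d\tau)}\}$. Since $\mathbb E_t\|g_t\|^2\le\Delta_t+d/n$, expanding $\|x_{t+1}-u\|^2$ and summing over a stable interval of length $\tau$ gives

$$
D_I\le\frac2\lambda+\frac\lambda2\Big(D_I+\frac{d\tau}n\Big).
$$

Hence $D_I\le4+5\sqrt{d\tau/n}$, and Lemma 1 gives the claim. ∎

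## References

[Abbasi-Yadkori *et al.*, 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[Bach and Moulines, 2013] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.

[Blum and Kalai, 1999] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[Brascamp and Lieb, 1976] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[Dagan *et al.*, 2019] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[Daniely *et al.*, 2015] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

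[Dekel *et al.*, 2012] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 13, 2012.

[Hazan and Seshadhri, 2007] E. Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *Electronic Colloquium on Computational Complexity*, 2007.

[Hazan *et al.*, 2007] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[Huber, 1964] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

[Jain *et al.*, 2018] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. *JMLR*, 18, 2018.

[Jun *et al.*, 2017] K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

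[Li *et al.*, 2026] Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[Rangan *et al.*, 2019] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[van Erven and Koolen, 2016] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.

[Vovk, 2001] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

[Wang *et al.*, 2018] G. Wang, D. Zhao, and L. Zhang. Minimizing adaptive regret with one gradient per iteration. *IJCAI*, 2018.

[Zhao *et al.*, 2024] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *JMLR*, 25, 2024.
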